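# Critical Gain and Worst-Case Error in Synchronization to a Periodic Leader When the Neural Network Sees Only the Robot's Own State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-layer adaptive synchronization of uncertain Euler–Lagrange robots with $n\ge2$ joints to a periodic linear leader, when the neurons take only the robot's position and velocity as inputs. Such a network cannot represent the function that the usual stability proof asks it to approximate. For each scalar feedback gain $K$ we give a linear program with value $\mathcal E(K)$. Up to any tolerance, this value bounds the mean-square error of every sufficiently accurate network with small leakage, along solutions in a given compact set. It vanishes above a critical gain $K^*$. Below $K^*$ the bound is sharp: under slow adaptation, any network can be given one more smooth, not necessarily Gaussian, neuron so that a periodic solution nearly attains it. We prove that $K^*=0$ for all robots exactly when the leader's velocity is an affine function of its position, as on a circle. For a sinusoidal swing along a line of constant inertia $m$, we obtain $\mathcal E$ in closed form and $K^*=\lambda m$, where $\lambda$ is the gain of the error filter.

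## I. INTRODUCTION

Radial basis function (RBF) networks allow a team of manipulators to follow a leader without a model of any arm. Their cost, however, grows exponentially with the number of network inputs, so designers try to remove inputs.

Jandaghi et al. [1], extending [2] to unknown mass matrices, combine a distributed estimator of the leader with a local RBF controller. Their analysis uses $4n$ inputs: position, velocity, reference velocity and reference acceleration. Their simulation keeps only the first $2n$, which cuts 65,536 nodes to 256, and it tracks a circular leader well. The analysis does not cover this reduction, since the function to be approximated depends on the discarded signals. We ask when the reduction is safe, and how much accuracy is lost when it is not.

Earlier designs give sufficient conditions. Desired-compensation control [3] and its $3n$-input RBF version [4] evaluate the regressor on the reference and dominate the resulting mismatch with large gains. Structured networks [5] use few RBF inputs, but multiply their outputs by reference signals. The kernel controllers of [6] have state-only features, but assume a known input matrix and a stable nominal error system. We know of no necessary gain condition for the reduction in [1], and no guarantee for it at arbitrarily small gains.

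This study gives both, for periodic leaders and solutions confined to a compact set. Theorem 1 determines the critical gain and, at every other gain, the best mean-square error that approximation power alone can guarantee. Theorem 2 identifies the leaders for which every positive gain works on every robot. The circle of [1] is one of them. Theorem 3 solves the case of a swing with constant inertia, which the same leader matrix produces from another initial state. The lower bounds use one specially constructed neuron and a chosen initial condition. They do not assert that a particular Gaussian lattice fails.

The main observation is that the update law drives the conditional mean of the error, given the network input, to zero. Forecasters call this calibration [7], and the link between kernel updates and calibration is familiar from [8]. We combine it with the closed measures of Mather and Mañé [9], [10] and the energy identity of Slotine and Li [11].

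## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation

Fix $\lambda>0$. For a state $x=(q,v)\in\mathbb R^{2n}$ put $y=v+\lambda q$, and let
$$\Omega(a)=\{x:\ |y|\le a,\ |q|\le a/\lambda\}.$$
The leader's period is $T$, and its phase is $\theta\in\mathbb T=\mathbb R/T\mathbb Z$. We write $\mathcal D=\partial_\theta+v\cdot\nabla_q$. The average over a period is $\langle\cdot\rangle$, and $\mu[F]=\int F\,d\mu$. Measures converge in the weak sense.

A *periodic motion* is a smooth $q(t)$ with a period $L\in T\mathbb N$. Its *occupation measure* is the law of $(t\bmod T,q(t),\dot q(t))$ for $t$ uniform on $[0,L]$. It is *embedded* if $(q,\dot q)$ embeds $\mathbb R/L\mathbb Z$ in $\mathbb R^{2n}$.

### B. Neural Networks

A *network* is a smooth map $\Phi:\mathbb R^{2n}\to\mathbb R^{n\times p}$, and its columns are its *neurons*. The joint-by-joint Gaussian networks of [1] correspond to block-diagonal $\Phi$. For a continuous target $f$, a compact set $\Omega$ and a leakage $\sigma\ge0$, define
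$$\Delta=\inf_{w^*}\Big(\max_\Omega|\Phi w^*-f|^2+\sigma|w^*|^2\Big).\tag{1}$$
A sufficiently rich Gaussian network, followed by a sufficiently small $\sigma$, makes $\Delta$ arbitrarily small [12]. Adding neurons never increases $\Delta$.

### C. Problem Statement

The second layer is decentralized, so we omit the agent index. Each robot satisfies
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^n,\quad n\ge2.\tag{2}$$
The unknown functions $M,C,g$ are smooth. The matrix $M$ is symmetric positive definite, and $\dot M-2C$ is skew-symmetric, where $\dot M(q,v)=\sum_kv_k\partial_kM(q)$. The leader is
$$\dot\chi_0=A_0\chi_0,\qquad\chi_0=(q_0,\dot q_0).\tag{3}$$

**Assumption 1.** The signal $q_0$ is nonconstant and $T$-periodic.

Put $y_0=\dot q_0+\lambda q_0$, $\rho=\max|y_0|$ and $\bar q=\langle q_0\rangle$. Given an estimate $\hat y$ of $y_0$, let $\hat r=y-\hat y$. With scalar gains $K,\Gamma>0$, the controller is
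$$\tau=\Phi(x)\hat w-K\hat r-\beta(|y|)y,\qquad
\dot{\hat w}=-\Gamma\big(\Phi(x)^T\hat r+\sigma\hat w\big).\tag{4}$$
The choice $\beta\equiv0$ gives the form simulated in [1]. We also allow an optional barrier, in the spirit of funnel control [13]. Fix $\rho<\rho_1<\rho_2$. A *barrier* is a smooth $\beta\ge0$ on $[0,\rho_2)$ that vanishes on $[0,\rho_1]$ and tends to infinity at $\rho_2$.

A *solution in $\Omega$* is one that exists for all $t\ge0$ and has $x(t)\in\Omega$ for all large $t$. Confinement to a compact set is also a hypothesis of [1, Theorem 2].

A barrier makes this hypothesis automatic if $|y(0)|<\rho_2$. On a finite interval with $|y|<\rho_2$, both $q$ and $\hat w$ are bounded. Hence $\frac12\frac d{dt}|y|^2=-\beta\,y^TM^{-1}y+O(1)$ is negative near $|y|=\rho_2$. The solution is therefore global, and since $\dot q=y-\lambda q$, it is a solution in $\Omega(\rho_2+1)$.

For a solution in $\Omega$, with $e=q-q_0$ and $r=y-y_0=\dot e+\lambda e$, our error measure is
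$$\mathrm{MSE}=\limsup_{t\to\infty}\frac1t\int_0^t|r|^2
=\limsup_{t\to\infty}\frac1t\int_0^t\big(|\dot e|^2+\lambda^2|e|^2\big).$$
The problem is to find how small the MSE must be when $\Delta$ is small for a well-chosen target.

## III. DISTRIBUTED ADAPTIVE CONTROL WITH STATE-ONLY NETWORKS

### A. First Layer: Estimation of the Leader

Only the following property of the first layer is needed.

**Assumption 2.** The estimate $\hat y$ is $C^1$, with $\hat y-y_0\to0$ and $\dot{\hat y}-\dot y_0\to0$.

The adaptive distributed observer [14], as used in [1, Theorem 1], converges exponentially when $A_0$ has imaginary eigenvalues and the graph has a spanning tree rooted at the leader. Differentiating its error equations gives Assumption 2. When initialized at the true values, it returns $\hat y=y_0$.

### B. Second Layer: Energy and Calibration

Regard
$$r=y-y_0(\theta),\qquad H=M(q)\big(\dot y_0(\theta)-\lambda v\big)+C(q,v)(v-r)+g(q)\tag{5}$$
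as functions of $(\theta,x)$. This $H$ is the function approximated in the analysis of [1]. Along any motion, $M\dot r+Cr+H=\tau$, and so
$$r^T\tau=\tfrac d{dt}\big(\tfrac12r^TMr\big)+r^TH.\tag{6}$$

Fix any $w^*$, and set $\tilde w=\hat w-w^*$ and $V=\frac12\hat r^TM\hat r+|\tilde w|^2/(2\Gamma)$. Apply (6) with $\hat y$ in place of $y_0$. For large $t$ we have $|\hat y|\le\rho_1$, and therefore $\beta\,\hat r^Ty\ge0$. Every solution in a compact $\Omega$ thus satisfies
$$\dot V\le-K|r|^2-r^T(H-\Phi w^*)-\tfrac\sigma2|\tilde w|^2+\tfrac\sigma2|w^*|^2+o(1).\tag{7}$$

A compactly supported probability measure $\mu$ on $\mathbb T\times\mathbb R^{2n}$ is *closed* if the first condition below holds, and *calibrated* if the second holds:
$$\mu[\mathcal D\varphi]=0\ \text{ for all }C^1\ \varphi(\theta,q),\qquad
\mu[r^Tf(x)]=0\ \text{ for all continuous }f.\tag{8}$$
Let $\mathcal C$ be the convex set of measures with both properties. It contains the leader's occupation measure. Define
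$$\begin{aligned}
\mathcal E(K)&=\sup\big\{\mu[|r|^2]:\ \mu\in\mathcal C,\ \mu[r^TH+K|r|^2]\le0\big\},\\
K^*&=\sup\big\{-\mu[r^TH]/\mu[|r|^2]:\ \mu\in\mathcal C,\ \mu[|r|^2]>0\big\}.
\end{aligned}\tag{9}$$
Then $\mathcal E(K)=0$ for $K>K^*$, and $\mathcal E(K)>0$ for $K<K^*$. For $\mu\in\mathcal C$, calibration removes the terms of $H$ that depend only on $x$, leaving
$$\mu[r^TH]=\mu\big[r^TM\dot y_0-\tfrac12r^T\dot Mr\big].\tag{10}$$
In particular, gravity plays no role.

**Lemma 1.** *Every $\mu\in\mathcal C$ is supported in $\mathbb T\times\Omega(\rho)$, and $0\le K^*<\infty$.*

**Proof.** Taking $f=(|y|-\rho)_+y$ in (8) gives $|y|\le\rho$ almost everywhere. Taking $\varphi=(|q|-\rho/\lambda)_+^2$ then gives $|q|\le\rho/\lambda$.

The robot at rest at $\bar q$ defines a measure in $\mathcal C$ with $\mu[|r|^2]>0$. For it, (10) equals $-\frac12\langle\frac d{dt}r^TM(\bar q)r\rangle=0$. Hence $K^*\ge0$.

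Finally, $\dot y_0=\Lambda\chi_0$ for a constant matrix $\Lambda$. By calibration, we may replace $\dot y_0$ in (10) by $\Lambda(\chi_0-x)$. Thus $|\mu[r^TH]|\le c\,\mu[|x-\chi_0|^2]$, with $c$ independent of $\mu$. Closedness with $\varphi=|q-q_0|^2$ gives $\mu[|r|^2]=\mu[|v-\dot q_0|^2+\lambda^2|q-q_0|^2]$, so $K^*<\infty$. ∎

The next lemma is a version of the known fact that closed measures are limits of trajectories [10], [15]. We prove it because we need the constraint on $y$.

**Lemma 2.** *Every $\mu\in\mathcal C$ is a limit of occupation measures of embedded periodic motions in $\Omega(\rho_1)$.*

**Proof.** Treat $y$ as a measurable input, bounded by $\rho$, to $\dot q=y-\lambda q$. A periodic input has a unique periodic response, which lies in $\Omega(\rho)$. Every other response approaches it at rate $\lambda$. Let $\mathcal M$ be the closure of the occupation measures of these responses, for periods in $T\mathbb N$. Concatenating long runs of two inputs shows that $\mathcal M$ is convex.

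Suppose $\mu\notin\mathcal M$. Separation gives a smooth compactly supported $\ell(\theta,q,y)$ with $\mu[\ell]<0\le\nu[\ell]$ for all $\nu\in\mathcal M$. There is then a constant $c$ such that $\int_0^t\ell\ge-c$ for all $t$, all inputs, and all initial $(\theta,q)$ with $|q|\le\rho/\lambda$. To see this, round $t$ to a multiple of $T$, repeat the input periodically, and compare with the periodic response.

For $\alpha>0$, the value function
$$U_\alpha(\theta,q)=\inf_{y(\cdot)}\int_0^\infty e^{-\alpha t}\ell\,dt$$
is Lipschitz. Integration by parts gives $U_\alpha\ge-c$ for $|q|\le\rho/\lambda$. Wherever $U_\alpha$ is differentiable, dynamic programming gives $\alpha U_\alpha\le\ell+\mathcal DU_\alpha$ for all $|y|\le\rho$. Mollification in $(\theta,q)$ preserves this inequality on $\mathbb T\times\Omega(\rho)$, up to a uniformly vanishing error. Closedness now yields $\mu[\ell]\ge-\alpha c$, which is a contradiction for small $\alpha$.

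Thus $\mu\in\mathcal M$, and mollifying the inputs makes the approximating motions smooth. Since $n\ge2$, an arbitrarily $C^\infty$-small perturbation makes $q$ an immersion with normal crossings [16]. At any crossing the velocities differ, so the motion is embedded. The margin $\rho_1>\rho$ keeps it in $\Omega(\rho_1)$. ∎

**Lemma 3.** *Let $\sigma>0$, and consider an embedded periodic motion in $\Omega(\rho_1)$. Let $\tau$ be its torque from (2), and put*
$$u=\tau+Kr,\qquad\pi=-\langle r^Tu\rangle,\qquad d=|\langle\Phi^Tr\rangle|.$$
*Let $b_0$ bound the primitives, taken from time $0$, of the zero-mean parts of $r^Tu$ and $\Phi^Tr$. If*
$$\pi>2d^2/\sigma+4\Gamma\sigma b_0+8\Gamma^2\sigma b_0^2,\tag{11}$$
*then one smooth compactly supported neuron can be added to $\Phi$ so that the motion is part of a periodic solution of (2), (4) with $\hat y=y_0$.*

**Proof.** Let $F$ be periodic, let $G=\int_0^t(F-\langle F\rangle)$, and let $a>0$. If $z$ is the periodic solution of $\dot z=-a(F+\sigma z)$, then $\zeta=z+\langle F\rangle/\sigma+aG$ satisfies $\dot\zeta=-a\sigma(\zeta-aG)$. Therefore $|z+\langle F\rangle/\sigma|\le2a\max|G|$.

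Apply this to the periodic solutions of
$$\dot w=-\Gamma(\Phi^Tr+\sigma w),\qquad\dot z=-2\Gamma(r^Tu+\sigma z).$$
We get $|w|\le d/\sigma+2\Gamma b_0$ and $z\ge\pi/\sigma-4\Gamma b_0$. Condition (11) gives $z>|w|^2$, so we can define
$$w_+=\sqrt{z-|w|^2},\qquad\Phi_+(x(t))=(u-\Phi w)/w_+.$$
Because the motion is embedded, $\Phi_+$ extends to a smooth compactly supported function of $x$.

By construction $\Phi w+\Phi_+w_+=u$, and $\beta=0$ along the motion. Differentiating $w_+^2=z-|w|^2$ gives $\dot w_+=-\Gamma(\Phi_+^Tr+\sigma w_+)$. These are the equations (4) for the enlarged network. ∎

### C. The Critical Gain

**Theorem 1.** *Under Assumptions 1 and 2, let $K>0$ and $\delta>0$.*

*(i) For each compact $\Omega$ there are a continuous target $f$ and $\epsilon>0$ with the following property. For every network and leakage with $\Delta\le\epsilon$, and for every $\Gamma>0$, all solutions in $\Omega$ satisfy*
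$$\mathrm{MSE}\le\mathcal E(K)+\delta.$$

*(ii) Suppose $K<K^*$. For every network, every $\sigma>0$ and every sufficiently small $\Gamma$, one smooth neuron can be added so that the loop with $\hat y=y_0$ has a periodic solution in $\Omega(\rho_1)$ with*
$$\mathrm{MSE}\ge\mathcal E(K)-\delta.$$

Adding a neuron does not increase $\Delta$. Hence, for $K\ne K^*$ and $\Omega\supseteq\Omega(\rho_1)$, no choice of target can improve the constant $\mathcal E(K)$ in (i).

**Proof.** (i) Let $\mathcal B$ be the compact convex set of closed probability measures on $\mathbb T\times\Omega$ with $\mu[|r|^2]\ge\mathcal E(K)+\delta$. Put
$$F(\mu,f)=\mu\big[K|r|^2+r^T(H-f)\big].$$
For each $\mu\in\mathcal B$, some $f$ makes $F$ positive. If $\mu$ is calibrated, take $f=0$ and use (9). Otherwise, scale a function that violates (8).

By compactness, finitely many functions $f_1,\dots,f_k$ suffice for all of $\mathcal B$. The set $\{(F(\mu,f_j))_j:\mu\in\mathcal B\}$ is compact, convex and disjoint from the nonpositive orthant. Separating them gives a convex combination $f$ of the $f_j$, and $a>0$, such that $F(\mu,f)\ge a$ on $\mathcal B$. If $\mathcal B$ is empty, take $f=0$ and $a=1$.

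Now take a solution in $\Omega$. Choose times along which the MSE is attained and the occupation measures converge, say to $\mu$. This measure is closed, because $\mathcal D\varphi$ is the time derivative of a bounded function. Averaging (7) and using $V\ge0$ gives
$$F(\mu,f)\le\sqrt\Delta\,\max_{\mathbb T\times\Omega}|r|+\Delta/2.$$
Choose $\epsilon$ so that the right side is less than $a$. Then $\mu\notin\mathcal B$, which proves (i).

(ii) Since $K<K^*$, some measure in $\mathcal C$ satisfies the constraint in (9) strictly. Mixing a small amount of it into a nearly optimal measure gives $\mu\in\mathcal C$ with
$$\mu[|r|^2]>\mathcal E(K)-\delta,\qquad\pi_\infty:=-\mu[r^TH+K|r|^2]>0.$$
Along the motions of Lemma 2, identity (6) gives $\pi\to\pi_\infty$, and calibration gives $d\to0$. Fix one motion with $\pi>2d^2/\sigma$ and $\langle|r|^2\rangle>\mathcal E(K)-\delta$. Then (11) holds for all small $\Gamma$, and Lemma 3 applies. ∎

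### D. Leaders for Which Every Gain Works

Call the leader *first-order* if $\dot q_0=J(q_0-\bar q)$ for a constant matrix $J$.

**Theorem 2.** *Under Assumptions 1 and 2, $K^*=0$ for every robot if and only if the leader is first-order. More precisely:*

*(i) Suppose it is first-order. For every robot, every $K>0$ and every compact $\Omega$, there are a smooth target $f$ and a constant $c_1$, both independent of $\Phi,\Gamma,\sigma$, such that all solutions in $\Omega$ satisfy*
$$\mathrm{MSE}\le c_1\Delta,\qquad
\limsup_{t\to\infty}|x-\chi_0|^2\le c_1\Big(1+\frac1{\Gamma\sigma}\Big)\Delta.\tag{12}$$
*The second bound requires $\sigma>0$.*

*(ii) Suppose it is not. There is $\xi\ne0$, depending only on the leader, such that $K^*>0$ for every $\lambda>0$ whenever $\xi^T\dot M(\bar q,\xi)\xi\ne0$.*

**Proof.** Translate $q$ so that $\bar q=0$. This does not affect $r$, $H$ or (7). It also preserves (3), since $A_0\langle\chi_0\rangle=0$.

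(i) The span of the vectors $q_0(t)$ is invariant under $J$, and $e^{JT}=I$ on it. Redefine $J$ to be zero on a complement. Then $P=\int_0^Te^{J^Tt}e^{Jt}dt$ is positive definite and satisfies $PJ+J^TP=0$. Put
$$s=v-Jq,\qquad b=(J+\lambda I)e,\qquad D=P(J+\lambda I)^{-1},\qquad N=MJ+\tfrac12\dot M.$$
Then
$$\mathcal De=Je+s,\qquad\mathcal Db=Jb+(J+\lambda I)s,\qquad r=s+b.$$
The form $s^TDs$ is positive definite, because it equals $\lambda\zeta^TP\zeta$ for $\zeta=(J+\lambda I)^{-1}s$.

Since $\dot y_0=J(y-r)$, we have $r^TH=r^Tf_0-r^TNr$, where $f_0(x)=M(Jy-\lambda v)+Cv+g$. For a constant $c>0$, define
$$f=f_0-cD^Ts,\qquad U(\theta,q)=\tfrac c2e^TPe-\tfrac12b^TMb.$$
The target $f$ depends only on $x$. Its second term is a damping that vanishes on the leader's orbit. Using $Pe=D(r-s)$, we find
$$\mathcal DU-r^T(H-f)=r^TNr-b^TNb-b^TM(J+\lambda I)s-c\,s^TDs.$$
Substitute $b=r-s$. On $\Omega$, the first three terms on the right sum to at most $c_0|s|(|r|+|s|)$, with $c_0$ independent of $c$. For large $c$ we therefore have $U\ge|e|^2$ and
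$$\mathcal DU-r^T(H-f)\le\tfrac K2|r|^2-|s|^2\qquad\text{on }\mathbb T\times\Omega.\tag{13}$$

Let $\Delta^*$ be the expression inside the infimum in (1). Adding (13) to (7) and using Young's inequality gives
$$\tfrac d{dt}(V+U)\le-\tfrac K4|r|^2-|s|^2-\tfrac\sigma2|\tilde w|^2+\big(\tfrac1K+\tfrac12\big)\Delta^*+o(1).$$
Averaging proves the first bound in (12).

Both $|r|^2+|s|^2$ and $\frac12r^TMr+U$ are comparable to $|x-\chi_0|^2$ on $\Omega$. So the right side above is at most $-\min(a,\Gamma\sigma)(V+U)+(\frac1K+\frac12)\Delta^*+o(1)$, for some $a>0$ independent of $\Phi,\Gamma,\sigma$. This proves the second bound.

Finally, take $\Omega=\Omega(\rho)$ and integrate (13) against $\mu\in\mathcal C$. We get $-\mu[r^TH]\le\frac K2\mu[|r|^2]$ for every $K>0$, so $K^*=0$.

(ii) Let $\mathcal X$ be the span of the vectors $\chi_0(t)$. If the projection $(q,v)\mapsto q$ were injective on $\mathcal X$, the leader would be first-order. Hence $(0,\xi)\in\mathcal X$ for some $\xi\ne0$. Write $\partial_\xi$ for differentiation in this direction.

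Give $\mathcal X$ the inner product for which $\langle(x,\chi_0)_*\chi_0\rangle=x$ for all $x\in\mathcal X$. The flow $e^{A_0t}$ preserves the covariance of $\chi_0$, so it acts by isometries. Let $\mathcal L=(A_0x)\cdot\nabla$ be its generator on $\mathcal X$, and put
$$k(\theta,x)=1+(x,\chi_0(\theta))_*.$$
Averaging over $\theta$, we have $\langle k\rangle=1$ and $\langle k\chi_0\rangle=x$. Also $(\partial_\theta+\mathcal L)k=0$.

Choose a smooth radial probability density $h_0$ on $\mathcal X$, positive near $0$ and supported in a ball on which $k>0$. For a small smooth bump $\psi$ supported near $0$, the function $h=h_0+\partial_\xi^3\psi$ is also a probability density. Define
$$d\mu=k(\theta,x)\,h(x)\,dx\,d\theta/T.$$
This measure is calibrated, because $\langle kr\rangle=0$ for every $x\in\mathcal X$. For any $C^1$ function $G(\theta,x)$, invariance of $h_0\,dx$ under the flow gives
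$$\mu[(\partial_\theta+\mathcal L)G]=\int h\,\mathcal L\langle kG\rangle\,dx=\int\partial_\xi^3\psi\;\mathcal L\langle kG\rangle\,dx.\tag{14}$$
The last integral vanishes on polynomials of degree at most two in $v$, with coefficients depending on $q$.

If $G=\varphi(\theta,q)$, then $(\partial_\theta+\mathcal L)G=\mathcal D\varphi$ and $\langle kG\rangle$ is affine in $v$. So $\mathcal L\langle kG\rangle$ has degree at most two, and $\mu$ is closed.

Next take $G=\frac12r^TMr$. Along the flow $e^{A_0t}$, the torque in (2) is a function of $x$. By (6) and calibration, the left side of (14) is therefore $-\mu[r^TH]$. Moreover,
$$\langle kG\rangle=-\tfrac12y^TMy+\tfrac12\langle k\,y_0^TMy_0\rangle,$$
and the last term is affine in $v$. The cubic part of $\mathcal L\langle kG\rangle$ is thus $-\frac12v^T\dot M(q,v)v$. Three integrations by parts give
$$\mu[r^TH]=-3\int\psi\;\xi^T\dot M(q,\xi)\xi\,dx.$$
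A suitable sign and support for $\psi$ make this negative, so $K^*>0$. Robots satisfying the hypothesis exist, for example with $M=(2+\sin\xi^Tq)I$. ∎

### E. Swinging Leaders

**Theorem 3.** *Let $q_0=\bar q+a\xi\sin\omega t$, with $a,\omega>0$ and $|\xi|=1$. Suppose $\xi^TM\xi$ equals a constant $m$ on the line $\bar q+\mathbb R\xi$. Put $Y=a^2(\lambda^2+\omega^2)/2$.*

*(i) The critical gain is $K^*=\lambda m$, and*
$$\mathcal E(K)=\frac{(1-\kappa_0)\,\omega^2\,Y}{\omega^2+\kappa_0^2\lambda^2},\qquad\kappa_0=\min\Big\{1,\frac K{\lambda m}\Big\}.\tag{15}$$

*(ii) For $K<\lambda m$, the conclusion of Theorem 1(ii) also holds for every fixed $\Gamma>0$ and all sufficiently small $\sigma>0$.*

**Proof.** (i) Translate so that $\bar q=0$, and let $T=2\pi/\omega$. Take $\mu\in\mathcal C$, and denote components orthogonal to $\xi$ by $\perp$. Using $f=y^\perp$ and then $\varphi=|q^\perp|^2$ in (8) shows that $y^\perp=q^\perp=0$ almost everywhere. We may therefore treat all variables as scalars. Closedness makes $\theta$ uniform, so $\mu[y_0^2]=Y$.

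Put
$$R=\mu[r^2],\qquad\Pi=-\mu[r\dot y_0],\qquad A=\mu[qy_0],\qquad B=\mu[q\dot y_0].$$
By (10), $\mu[r^TH]=-m\Pi$. Calibration with $f=y$ and $f=q$, together with closedness for $\varphi=qy_0$, $q\dot y_0$ and $q^2$, gives
$$Y-R=\lambda A-B,\qquad-\Pi=\omega^2A+\lambda B,\qquad A=\lambda\mu[q^2].$$
Bessel's inequality for the orthogonal pair $y_0,\dot y_0$ then yields $\lambda(\omega^2A^2+B^2)\le\omega^2YA$. The first two relations imply
$$(\lambda^2+\omega^2)(\omega^2A^2+B^2)=\omega^2(Y-R)^2+\Pi^2,\qquad(\lambda^2+\omega^2)A=\lambda(Y-R)-\Pi.$$
Consequently $\lambda\Pi^2+\omega^2Y\Pi\le\lambda\omega^2R(Y-R)$. If $R>0$, write $\Pi=\kappa\lambda R$. The inequality becomes
$$R\le\frac{(1-\kappa)\omega^2Y}{\omega^2+\kappa^2\lambda^2}.\tag{16}$$
Thus $\kappa<1$, which proves $K^*\le\lambda m$. The constraint in (9) reads $\kappa\ge K/(\lambda m)$, and the right side of (16) decreases on $[0,1]$. This gives the upper bound in (15).

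For equality, fix $\kappa\in(0,1)$, and let $\gamma$ be the periodic solution of $\dot\gamma=\kappa(y_0-\lambda\gamma)$. Define a *stop-and-go* measure $\mu_\kappa$ by taking $\theta$ uniform, $q=\gamma(\theta)$, and
$$v=\begin{cases}\dot\gamma/\kappa&\text{with probability }\kappa,\\0&\text{with probability }1-\kappa.\end{cases}$$
Its mean velocity at phase $\theta$ is $\dot\gamma(\theta)$, so it is closed. In the first case $r=0$, and in the second $r=-\dot\gamma/\kappa$. Since $\langle f(\gamma,0)\dot\gamma\rangle=0$ for every $f$, the measure is calibrated.

From $\dot y_0=\ddot\gamma/\kappa+\lambda\dot\gamma$ and the frequency response of the equation for $\gamma$, we obtain
$$R=\frac{1-\kappa}{\kappa^2}\langle\dot\gamma^2\rangle=\frac{(1-\kappa)\omega^2Y}{\omega^2+\kappa^2\lambda^2},\qquad
\Pi=\frac{1-\kappa}\kappa\lambda\langle\dot\gamma^2\rangle=\kappa\lambda R.$$
Letting $\kappa\uparrow1$ gives $K^*=\lambda m$. For $K<\lambda m$, taking $\kappa=\kappa_0$ gives (15).

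(ii) Fix $\kappa\in(\kappa_0,1)$ with $R>\mathcal E(K)-\delta$. Then $\pi_\infty=(\kappa\lambda m-K)R>0$.

Choose smooth $T$-periodic functions $\nu_j$ with mean one and values in $(0,1/\kappa]$, converging in $L^1$ to $\kappa^{-1}\mathbf 1_{[0,\kappa T]}$. Set
$$\vartheta_j(t)=\int_0^t\nu_j(jt')\,dt',\qquad q_j(t)=\gamma(\vartheta_j(t))\,\xi.$$
Since $\vartheta_j-t=O(1/j)$, the occupation measures of these $T$-periodic motions converge to $\mu_\kappa$.

Each motion is embedded. Indeed, $\gamma$ is a nonconstant sinusoid and $\dot\vartheta_j>0$, so position and the sign of velocity determine $\vartheta_j$ modulo $T$. The acceleration is nonzero whenever the velocity vanishes.

In the original coordinates, $\lambda\gamma$ is a weighted average of values of $y_0$. The signal $\dot q_j+\lambda q_j$ is a convex combination of $y_0$ and $\lambda\gamma$, both evaluated at $\vartheta_j$. Hence the motions lie in $\Omega(\rho)$.

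The period is fixed and the states are uniformly bounded, so (6) shows that $b_0$ can be chosen independently of $j$. Take $\sigma$ small enough that the last two terms in (11) sum to less than $\pi_\infty/2$. As $j\to\infty$ we have $\pi\to\pi_\infty$ and $d\to0$, so Lemma 3 applies. ∎

Below the critical gain, the robot can thus lag behind the leader by pausing repeatedly. It pauses at the same positions on the outward and return strokes, with errors of opposite sign. The neurons see almost the same input on both strokes, and their updates cancel.

## IV. EXAMPLE

We evaluate the results analytically for the five two-link arms of [1], whose leader satisfies $\ddot q_0=-q_0$.

If $q_0(0)$ and $\dot q_0(0)$ are linearly independent, the orbit is a nondegenerate ellipse and the leader is first-order. This includes the circle $q_0=0.8(\sin t,\cos t)$ used in [1]. By Theorem 2, the four-input reduction is valid at every $K>0$ and $\lambda>0$, provided the network is rich enough, the leakage is small and the state is confined. This justifies the choice of inputs, though it does not certify the particular 256-node lattice.

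Now take $q_0=(0.8\sin t,0)$, a shoulder swing generated by the same leader matrix. Since $M_{11}$ does not depend on the shoulder angle, Theorem 3 applies with
$$m=m_1l_{c1}^2+m_2(l_1+l_{c2})^2+I_1+I_2.$$
The parameters in [1] give the following critical gains.

| Robot | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $K^*/\lambda$, circle | 0 | 0 | 0 | 0 | 0 |
| $K^*/\lambda$, shoulder swing | 0.360 | 0.674 | 1.029 | 0.741 | 1.337 |

For the swing of robot 5 with $\lambda=2$ and $K=1$, formula (15) gives $\mathcal E\approx0.64$. An arm that never moves has error $Y=1.6$. The critical gain is also discontinuous in the leader's initial state: it is zero for every thin ellipse, and jumps to $\lambda m$ when the ellipse collapses to this segment.

## V. CONCLUSION

For periodic linear leaders and solutions in a compact set, we determined the cost of removing the reference from the network input. Away from the critical gain, the best mean-square error that approximation power can guarantee is the value of a linear program over closed calibrated measures. The critical gain vanishes for all robots exactly for first-order leaders, and it equals $\lambda m$ for a swing with constant inertia.

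The results concern tracking and make no claim about convergence of the weights. We have not shown that the periodic solutions in the lower bounds are attracting or reachable from zero initial weights. It also remains open whether a purely Gaussian network can attain $\mathcal E(K)$ below the critical gain.
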